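\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\bc}{\mathbf c}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bT}{\mathbf T}
\newcommand{\sM}{\mathsf M}
\newcommand{\sH}{\mathsf H}
\newcommand{\sB}{\mathsf B}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fv}{\mathfrak v}
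\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\Delta t}
\newcommand{\td}{\widetilde d}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Error Bounds for an Expectation Scheme for Hamilton--Jacobi--Bellman Equations with Oblique Robin Boundary Conditions: Time Order Almost $1/2$ in the Plane and Almost $4/9$ in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Yue introduced a positivity-preserving expectation scheme for possibly degenerate Hamilton--Jacobi--Bellman equations with controlled oblique Robin conditions. They proved convergence to the viscosity solution, and a rate when the solution is classical. We estimate the error of the same scheme with no regularity hypothesis on the solution. The domain is $C^3$, the interior coefficients and the terminal datum are Lipschitz, and the controlled boundary data are Lipschitz in time and $C^{1,1}$ in space. We prove
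\[
\max|U_i^n-u(t_n,x_i)|\le C_\alpha\bigl(\dt^{\alpha}+h/\sqrt{\dt}\bigr)
\]
for every $\alpha<1/2$ in dimensions one and two. In higher dimensions the bound holds for every $\alpha<1/2$ if the diffusion has rank at most one or is uniformly elliptic, and for every $\alpha<4/9$ in general. Planar examples show that $\alpha$ cannot exceed $1/2$ and that the term $h/\sqrt{\dt}$ is sharp. For $C^4$ solutions we obtain $O(\dt+h^2/\dt)$.
\end{abstract}

\noindent\textbf{Keywords.} Hamilton--Jacobi--Bellman equation; controlled oblique reflection; Robin condition; semi-Lagrangian scheme; viscosity solution; error estimate.

\medskip
\noindent\textbf{2020 Mathematics Subject Classification.} 65M15, 65M12, 49L25, 35D40.

\section{Introduction}

Optimal control of a reflected diffusion leads to a Hamilton--Jacobi--Bellman (HJB) equation with an oblique boundary condition. This condition is nonlinear when the reflection is controlled, and the solution is in general not differentiable when the diffusion degenerates. The Barles--Souganidis method~\cite{BS} gives convergence of monotone schemes, but no rate.

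For second-order equations in the whole space, rates come from Krylov's shaking of the coefficients~\cite{Kry} and its developments by Barles and Jakobsen~\cite{BJ02,BJ07}. For semi-Lagrangian schemes with Lipschitz data the resulting order in the time step is $1/4$~\cite{DJ,PR}. For Dirichlet data, Xu and Yue~\cite{XY2} obtain one-sided orders $1/4$ and $1/10$. For oblique and Robin conditions, convergence without a rate was proved by Calzola, Carlini, Dupuis and Silva~\cite{CCDS} and by Jaroszkowski and Jensen~\cite{JJ}. Mirror reflection has weak order one for smooth linear problems~\cite{BGT,LST}.

The closest work is~\cite{XY}, where Xu and Yue combine Rademacher branches, mirror reflection and a separate equation at boundary nodes. They prove convergence when $\dt\to0$ and $h^2/\dt\to0$, and the bound $O(\dt^{1/2}+h^2/\dt)$ for $C^3$ solutions with $C^{1,1}$ boundary residuals. They leave rates for nonsmooth solutions open.

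This paper gives such rates for their scheme, without modifying it. We assume a $C^3$ domain, Lipschitz interior and terminal data, and boundary data that are Lipschitz in time and $C^{1,1}$ in space. The reflection direction, the Robin coefficient and the boundary cost may all be controlled. The contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Time order almost $1/2$.} The error is $O(\dt^\alpha+h/\sqrt{\dt})$ for every $\alpha<1/2$ under a structural condition (S) on the diffusion (Theorem~\ref{thm:main}). This is almost first order in the branch length $\sqrt{\dt}$. Condition (S) always holds in dimension at most two. In any dimension it holds for rank-one and for uniformly elliptic diffusions.
\item \textbf{Time order almost $4/9$ in general.} Without (S), the same bound holds for every $\alpha<4/9$.
\item \textbf{Sharpness.} Already for planar rank-one problems, $\alpha>1/2$ is impossible and $h/\sqrt{\dt}$ cannot be improved.
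\item \textbf{First order for smooth solutions.} For $u\in C^4$ the error is $O(\dt+h^2/\dt)$ (Theorem~\ref{thm:smooth}). With $\dt\asymp h$ this is $O(h)$, which agrees with the smooth experiments of~\cite{XY}. The best bound proved there is $O(h^{2/3})$.
\end{enumerate}

The proof has two parts. First, a sup-convolution turns the numerical solution into a subsolution of the \emph{unreflected} recursion that satisfies all the Robin inequalities in a strip around the boundary. Its penalty plays the role of the test functions of~\cite{Bar,JG} and uses the exponential weight of~\cite{LS}. Boundary conditions imposed on a strip appear in~\cite{AF}. Second, we turn a subsolution for one time step into a subsolution for another. Mollification and the symmetric treatment of the two error bounds follow~\cite{Kry,BJ02}. To pass the order $1/4$ we add convex functions of the derivatives of the mollified function, in the spirit of Bernstein's method, so that Jensen's inequality compensates the fourth-order truncation error.

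Sections~\ref{sec:prelim} and~\ref{sec:scheme} describe the problem and the scheme. Sections~\ref{sec:prop} and~\ref{sec:transfer} contain the two parts of the proof. The error bounds are in Section~\ref{sec:rates}, the examples in Section~\ref{sec:ex}, and the conclusion in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setting}

Let $A,B$ be nonempty compact subsets of Euclidean spaces. We consider
\begin{equation}\label{eq:HJB}
\begin{cases}
-\partial_tu+\sup\limits_{a\in A}\bigl\{-\tfrac12\Tr(\sigma\sigma^\top D^2u)-\mu\cdot Du+ru-f\bigr\}=0&\text{in }[0,T)\times\cO,\\
\sup\limits_{b\in B}\{\gamma_b\cdot Du+ku-g\}=0&\text{on }[0,T)\times\partial\cO,\\
u(T,\cdot)=\Psi&\text{on }\overline\cO.
\end{cases}
\end{equation}
Here $\sigma\in\R^{N\times m}$ with $m\le N$. The coefficients $\bc=(\sigma,\mu,r,f)$ depend on $(t,x,a)$, the data $k,g$ depend on $(t,x,b)$, and $\gamma_b(x)=\gamma(x,b)$. The boundary condition is understood in the viscosity sense~\cite[Definition~2.1]{XY}.

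\subsection{Basic assumptions}

The following hypotheses are in force throughout.
\begin{enumerate}
\item $\cO\subset\R^N$ is a bounded domain with $C^3$ boundary and outward normal $n$.
\item $\sigma,\mu,r,f$ are continuous, and Lipschitz in $(t,x)$ uniformly in $a$. Moreover $r\ge0$ and $\Psi$ is Lipschitz.
\item $\gamma$ is $C^1$ in $(x,b)$ for $b$ in a neighbourhood of $B$, and $|\gamma_b|=1$, $\gamma_b\cdot n>0$ for $b\in B$. The functions $k\ge0$ and $g$ are continuous.
\item $\gamma,k,g$ are Lipschitz in $t$ and bounded in $C^{1,1}(\partial\cO)$, uniformly in the remaining variables.
\end{enumerate}
No compatibility between $\Psi$ and the boundary condition is required. The next condition is used only where indicated. It says that all diffusion directions but one are generated by a fixed family of vector fields tangent to the boundary.
\begin{enumerate}
\item[(S)] There are $\Gamma\in C_b^2(\R^N;\R^{N\times N})$, with $\Gamma^\top n=0$ on $\partial\cO$, and $C_S>0$ such that for each $(t,x,a)$ some unit vector $o\in\R^m$ and some $\varsigma\in[0,C_S]$ satisfy
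\[
\sigma(I-oo^\top)\sigma^\top\le\varsigma^2\,\Gamma\Gamma^\top\le C_S\,\sigma\sigma^\top .
\]
\end{enumerate}

Let $\rho\in C_b^3(\R^N)$ be a monotone truncation of the signed distance to $\partial\cO$. It is positive outside $\overline\cO$, equals the signed distance near $\partial\cO$, and satisfies $|\rho|\le1$, $|D\rho|\le1$.

\begin{lemma}[Sufficient conditions for (S)]\label{lem:S}
Condition \textup{(S)} holds if $N\le2$. It also holds if there is $c>0$ such that, at each $(t,x,a)$, either $\operatorname{rank}\sigma\le1$ or $\sigma\sigma^\top\ge c\|\sigma\|^2I$.
\end{lemma}

\begin{proof}
Take $\Gamma=I-D\rho\,D\rho^\top$. Then $0\le\Gamma\le I$, and $\Gamma$ is the identity on $(D\rho)^\perp$. If $\operatorname{rank}\sigma\le1$, take $\varsigma=0$ and $o$ with $\sigma=\sigma oo^\top$. If $\sigma\sigma^\top\ge c\|\sigma\|^2I$, take $\varsigma=\|\sigma\|$ and $o$ with $\sigma^\top D\rho\in\R o$, so that $\sigma(I-oo^\top)$ maps into $(D\rho)^\perp$.

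In the remaining case $N=2$ and $\sigma$ is invertible. Let $\varsigma^{-2}$ be the largest eigenvalue of $\sigma^{-1}\Gamma\Gamma^\top\sigma^{-\top}$, and let $o$ be orthogonal to a corresponding eigenvector. Then $I-oo^\top\le\varsigma^2\sigma^{-1}\Gamma\Gamma^\top\sigma^{-\top}\le I$. Finally $\varsigma\le\|\sigma\|$, because $\|\Gamma\|=1$.
\end{proof}

\subsection{Extension across the boundary}

Put $\cO^\eps=\{\rho<\eps\}$ and $\Sigma^\eps=\{|\rho|<\eps\}$. Extend $\bc$ and $\Psi$ to bounded Lipschitz functions for all $t\in\R$, $x\in\R^N$. Extend
\[
(\hat\gamma_b,\hat k_b,\hat g_b)=(\gamma_b,k,g)/(\gamma_b\cdot n)
\]
constantly along normals, with a cutoff away from $\partial\cO$, and constantly in $t$ outside $[0,T]$. These functions are Lipschitz in $t$ and $C^{1,1}$ in $x$, and $\hat\gamma_b\cdot D\rho=1$ near $\partial\cO$.

From now on $\tau=\dt$, and $\E$ is the average over $\xi\in\{-1,1\}^m$. For a constant vector $\bc=(\sigma,\mu,r,f)$ define
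\begin{gather*}
\cD_\tau^{\bc}\phi(t,x)=\tau^{-1}\bigl(\E\,\phi(t+\tau,x+\tau\mu+\sqrt\tau\sigma\xi)-\phi(t,x)\bigr),\qquad
\cR_\tau^{\bc}\phi=\cD_\tau^{\bc}\phi-r\phi+f,\\
\cL_t^b\phi=\hat\gamma_b\cdot D\phi+\hat k_b(t,\cdot)\phi-\hat g_b(t,\cdot).
\end{gather*}
We write $\cR^a_\tau$ when $\bc=\bc(t,x,a)$. Constants $C,c>0$ depend only on the data, the mesh constants and, where relevant, $\alpha$ and (S).

\section{The fully discrete scheme}\label{sec:scheme}

We use the fitted meshes and $\mathbb P_1$ interpolation of~\cite[Section~3.1]{XY}, with nodes $x_i\in\overline\cO$. Thus $I_h[V](x)=\sum_j\omega_j(x)V_j$ on $\overline\cO$. The weights are nonnegative, sum to one, vanish unless $|x_j-x|\le Ch$, and satisfy $|\sum_j\omega_j(x)x_j-x|\le Ch^2$. As in~\cite{XY}, such meshes are assumed to be given for arbitrarily small $h$, with uniform constants; see~\cite[Section~3.1]{CCDS} for $N\le3$.

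Let $\tau=T/N_T$, $t_n=n\tau$ and $\ell_h\asymp h$. Set
\[
\eps_0=\sqrt\tau+h/\sqrt\tau,\qquad\text{so that}\quad h\le\eps_0^2,\quad h^2\le\tau\eps_0^2 .
\]
All grids below have $\eps_0$ sufficiently small.

At an interior node put $X^*=x_i+\tau\mu+\sqrt\tau\sigma\xi$, with coefficients at $(t_n,x_i,a)$. If $X^*\in\overline\cO$, set $\widetilde X=X^*$ and $\td=0$. Otherwise write $X^*=\bar x+\frac12\td\,\gamma_b(\bar x)$, where $\bar x\in\partial\cO$ is the oblique projection, and set $\widetilde X=X^*-\td\,\gamma_b(\bar x)$. The fixed-control operators are
\begin{align*}
\cS_{n,i}^{a,b}[V]&=\frac{\E\bigl[e^{-k\td}I_h[V](\widetilde X)+\td\,e^{-k\td/2}g\bigr]}{1+r\tau}+\tau f,&
\cS_{n,i}^{\partial,b}[V]&=\frac{I_h[V](x_i-\ell_h\gamma_b(x_i))+\ell_hg}{1+\ell_hk}.
\end{align*}
Here $k,g$ are taken at $(t_n,\bar x,b)$ in the first formula and at $(t_n,x_i,b)$ in the second. The scheme is
\begin{equation}\label{eq:scheme}
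U_i^n=\inf_{a,b}\cS_{n,i}^{a,b}[U^{n+1}]\quad(x_i\in\cO),\qquad
U_i^n=\inf_b\cS_{n,i}^{\partial,b}[U^n]\quad(x_i\in\partial\cO)
\end{equation}
for $n<N_T$, with $U_i^{N_T}=\Psi(x_i)$. We use the following results of Xu and Yue.

\begin{proposition}[{\cite[Section~3.4, Propositions~4.1 and~4.3, Theorem~5.1]{XY}}]\label{prop:XY}
For small $\eps_0$ one has $\widetilde X\in\overline\cO$ and $0\le\td\le C\sqrt\tau$. The boundary equations are fixed-point equations for an order-preserving contraction. Hence \eqref{eq:scheme} has a unique solution, and a grid function satisfying \eqref{eq:scheme} with $\le$ (or $\ge$) stays below (or above) $U$ if it does so at its last level. There is a grid-independent $M$ with $|U_i^n|\le M$. As $\eps_0\to0$, $U$ converges uniformly to the unique viscosity solution $u$ of \eqref{eq:HJB}, which is continuous.
\end{proposition}

\section{Properties of the fully discrete scheme}\label{sec:prop}

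\subsection{Comparison with approximate subsolutions}

\begin{lemma}[Accumulation of defects]\label{lem:defect}
Let $\eta_1,\eta_2\ge0$, and let $V^n$, $n_0\le n\le n_1$, be grid functions. Suppose that for $n<n_1$ and all controls, at interior and boundary nodes respectively,
\[
\cS_{n,i}^{a,b}[V^{n+1}]-V_i^n\ge-\eta_1\tau-\eta_2(\tau+\E\td),\qquad
\cS_{n,i}^{\partial,b}[V^n]-V_i^n\ge-\eta_2\ell_h .
\]
Then $V^n-U^n\le\max(V^{n_1}-U^{n_1})^++(t_{n_1}-t_n)\eta_1+C\eta_2$. The same bound holds with $U$ and $V$ exchanged if at each node some control makes the left sides at most $\eta_1\tau+\eta_2(\tau+\E\td)$ and $\eta_2\ell_h$.
\end{lemma}

\begin{proof}
Let $\psi=C_1(1+T-t)+\rho\ge0$. Obliqueness gives $\rho(\widetilde X)\le\rho(X^*)-c\td$. For large $C_1$, Taylor's formula then yields
\[
\E\,I_h[\psi^{n+1}](\widetilde X)\le\psi_i^n-c(\tau+\E\td),\qquad
I_h[\psi^n](x_i-\ell_h\gamma_b)\le\psi_i^n-c\ell_h .
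\]
The fixed-control operators are affine, and their discount factors lie in $(0,1]$. Hence
\[
V^n-\max(V^{n_1}-U^{n_1})^+-(t_{n_1}-t_n)\eta_1-c^{-1}\eta_2\psi^n
\]
is a subsolution of \eqref{eq:scheme}. In the second case, adding the corresponding terms gives a supersolution.
\end{proof}

\begin{lemma}[Unreflected subsolutions]\label{lem:comp}
Let $C_0$ be a sufficiently large constant. For $n_0\le n\le n_1$ let $w(t_n,\cdot)$ be bounded and Lipschitz with constant $M'$, and let $D^2w\ge-\Upsilon I$ in the sense of distributions. Suppose that, for all controls and some $\eta_1,\eta_2\ge0$,
\[
\cR^a_\tau w(t_n,\cdot)\ge-\eta_1\ \text{ in }\cO\quad(n<n_1),\qquad
\cL^b_{t_n}w(t_n,\cdot)\le\eta_2\ \text{ a.e.\ in }\Sigma^{C_0\eps_0}.
\]
Then at the nodes, with $C$ depending also on $M'$,
\[
w^n-U^n\le\max(w^{n_1}-U^{n_1})^++(t_{n_1}-t_n)\eta_1+C\bigl(\eta_2+\eps_0+\Upsilon(h+h^2/\tau)\bigr).
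\]
If instead $D^2w\le\Upsilon I$, $\cR^a_\tau w\le\eta_1$ and $\cL^bw\ge-\eta_2$, the bound holds with $U$ and $w$ exchanged.
\end{lemma}

\begin{proof}
We have $I_hw\ge w-C(1+\Upsilon)h^2$. Consider an exiting branch and write $w=w(t_{n+1},\cdot)$. Almost everywhere within $C\sqrt\tau$ of $\bar x$,
\[
\gamma_b(\bar x)\cdot Dw\le g-kw(\bar x)+C(\eta_2+\sqrt\tau).
\]
This can be integrated along almost every segment parallel to $\gamma_b(\bar x)$, hence along all of them by continuity. Therefore
\[
e^{-k\td}w(\widetilde X)+\td e^{-k\td/2}g\ge w(X^*)-C\td(\eta_2+\sqrt\tau).
\]
The same argument applies to the segment of length $\ell_h$ at a boundary node. Now use Lemma~\ref{lem:defect}, with $\eta_2$ replaced by $C(\eta_2+\eps_0+\Upsilon(h+h^2/\tau))$. The reversed case is identical.
\end{proof}

As a first consequence,
\begin{equation}\label{eq:layer}
|U_i^n-\Psi(x_i)|\le C(\sqrt{T-t_n}+\eps_0).
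\end{equation}
Indeed, put $\lambda=\sqrt{T-t_n}+C_0\eps_0$. Since $|U|\le M$, we may assume that $\lambda$ is small. Let $\Psi_\lambda$ be a mollification of $\Psi$ at scale $\lambda$. For large $C$, Lemma~\ref{lem:comp} applies to $\Psi_\lambda\mp C\lambda\tanh(\rho/\lambda)$ with $\eta_2=0$ and $\eta_1,\Upsilon=O(1/\lambda)$.

\subsection{Extension of the numerical solution}

\begin{proposition}[Subsolutions on a strip]\label{prop:ext}
Let $K\ge1$. There are constants $C_0,C$, depending also on $K$, and functions $V_\eps^n=V_\eps(t_n,\cdot):\R^N\to[-M-1,M]$, defined for $\eps\ge C_0\eps_0$, such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $V_\eps^n(y)$ is $C$-Lipschitz in $(y,\eps)$, $D^2V_\eps^n\ge-C\eps^{-1}I$, and $V_\eps^n(x_i)\ge U_i^n-C\eps$.
\end{enumerate}
Moreover, whenever $V_\eps^n(y)>-M-1$ and $|t-t_n|\le\eps$:
\begin{enumerate}[label=\textup{(\roman*)},start=2]
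\item $V_\eps^n(y)\le\max_i(U_i^n-K|x_i-y|)-\eps$;
\item if $y\in\Sigma^\eps$ is a point of differentiability, then $\cL_t^bV_\eps^n(y)\le0$ for all $b$;
\item if $n<N_T$, $y\in\cO^\eps$, $a\in A$ and $\eta=|\tilde\bc-\bc(t,y,a)|\le1$, then $\cR_\tau^{\tilde\bc}V_\eps(t_n,y)\ge-C\eta^2/\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: Construction.}
For a finitely supported probability measure $\pi$ on $B$, let $\gamma_\pi,k_\pi,g_\pi$ be the averages of $\hat\gamma_b,\hat k_b,\hat g_b$, always evaluated at $(t,y)$. For $\lambda>0$ put
\begin{gather*}
s=\rho(x)-\rho(y),\qquad s_*=(|s|-2\lambda)^+,\qquad l=s+4\lambda,\qquad q=x-y-l\gamma_\pi,\\
Q=\lambda+\lambda^{-1}(|q|^2+K_0s_*^2),\qquad
W=K_1e^{\beta_1(\rho(x)+\rho(y)+2)+\beta_2(T-t)} .
\end{gather*}
The measure $l\pi$ records the reflections that $y$ has undergone and $x$ has not yet undergone. With $(t,x)=(t_n,x_i)$ define
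\[
\Theta=(1+lk_\pi)U_i^n-lg_\pi-WQ,\qquad
V_\eps^n(y)=\max\Bigl\{-M-1,\ \sup_{i,\ \pi,\ \lambda\ge\eps}\Theta\Bigr\}.
\]
The large constants are fixed in the order $K_0,\beta_1,\beta_2,K_1,C_0$. Within this proof, $C$ and $c$ do not depend on the last four, and $C'$ may depend on $\beta_1$ but not on the last three.

Since $|l|+|x-y|\le CQ$, we have $\Theta\le U_i^n-(K_1-C)Q$. For large $K_1$ this proves (ii) and $V_\eps^n\le M$. The choice $y=x_i$, $\lambda=\eps$ proves the lower bound in (i).

Suppose that $V:=V_\eps^n(y)>-M-1$. Only values $\lambda\le(2M+1)/(K_1-C)$ matter, so we may assume that $\lambda$ and $(\beta_1+\beta_2)\lambda$ are small. By Carath\'eodory's theorem, measures with at most $N+3$ atoms suffice. Thus there is a maximizer $(i,\pi,\lambda)$ such that $\pi$ has an atom $b_*$ of mass at least $1/(N+3)$. Let $W_0$ be the value of $W$ there.

\medskip\noindent\textbf{Step 2: Location of the maximizer.}
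Since $\lambda$ may be increased, $\partial_\lambda\Theta\le0$, and hence $\partial_\lambda Q\ge-C$. Explicitly,
\[
\frac{|q|^2+K_0s_*^2}{\lambda^2}+\frac{4K_0s_*}\lambda\le C+\frac{8|q||\gamma_\pi|}{\lambda}.
\]
Thus $|q|+K_0s_*\le C\lambda$, with $C$ independent of $K_0$. Fix $K_0$ so that $s_*\le\lambda$. Then
\[
\lambda\le l\le7\lambda,\qquad|x_i-y|\le C\lambda,\qquad|U_i^n-V|\le CW_0\lambda .
\]

Within distance $\lambda$ of $(t_n,x_i,y)$ we have $W\asymp W_0$. In this region use the variables $(x-y,y)$. Consider a derivative of total order at most two, of order $j$ in $x-y$. Since $\rho\in C^3$ and the boundary data are $C^{1,1}$,
\begin{equation}\label{eq:der}
\text{this derivative of each of } q,\ lk_\pi,\ lg_\pi,\ WQ/W_0\ \text{ is at most }C'\lambda^{1-j}.
\end{equation}
The continuous function $V_\eps^n(y)$ is touched from below at every point, either by a constant or by $\Theta$ with $i$, $\pi$ and $\lambda-\eps$ fixed. So \eqref{eq:der} and $|\partial_\lambda\Theta|\le CW_0$ prove (i). They also show that $V_\eps^{n+1}$ is $C'W_0$-Lipschitz, since $W(t_{n+1},\cdot,\cdot)\le e^{4\beta_1}W_0$.

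\medskip\noindent\textbf{Step 3: Reflection of $y$.}
Let $y\in\Sigma^\eps$ and $b\in B$. Move $y$ along $y(\theta)=y-\theta\hat\gamma_b(y)$, $\theta\ge0$, and define $\pi(\theta)$ by
\begin{equation}\label{eq:queue}
l(\theta)\pi(\theta)=l(0)\pi+(l(\theta)-l(0))\delta_b .
\end{equation}
At $\theta=0$ we have $\dot l=1$, so $\pi(\theta)$ is a probability measure for small $\theta$. The terms of order one in $\dot q$ cancel, and $\dot q=O(\lambda)$. Also $s<\lambda$ and $s$ increases, so $s_*$ does not increase. Hence $\dot Q\le C\lambda$, while $\dot W=-\beta_1W_0$. It follows that
\[
-\hat\gamma_b\cdot DV_\eps^n(y)\ge\dot\Theta\ge\hat k_b(t,y)V-\hat g_b(t,y)+(\beta_1-C)W_0\lambda .
\]
For large $\beta_1$ this is (iii).

\medskip\noindent\textbf{Step 4: Reflection of $x$.}
From now on $n<N_T$ and $y\in\cO^\eps$. Keep $\lambda$ fixed, and for $|V'|\le M+1$ put
\[
\phi(t',x,y',\pi',V')=\frac{V'+lg_{\pi'}+WQ}{1+lk_{\pi'}} .
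\]
For $n'\in\{n,n+1\}$, all $\pi'$, and $(x_j,y')$ within $\lambda$ of $(x_i,y)$, the definition of $V_\eps$ gives
\begin{equation}\label{eq:touch}
U_j^{n'}\le\phi\bigl(t_{n'},x_j,y',\pi',V_\eps^{n'}(y')\bigr),
\end{equation}
with equality at the maximizer. By \eqref{eq:der}, interpolating the right side in $x$ costs at most $C'W_0h^2/\lambda$.

Let $|y'-y|\le C\eps_0$, and let $X$ lie within $C\eps_0$ of both $x_i$ and a point $\bar x\in\partial\cO$. Move $x$ along $X-\theta\hat\gamma_{b_*}(\bar x)$ for $0\le\theta\le C\eps_0$, and use \eqref{eq:queue} with $b=b_*$. Now $\dot l=-1+O(\lambda)$. Since $\eps_0\le\lambda/C_0$, the atom $b_*$ is not exhausted if $C_0$ is large. Again $\dot q=O(\lambda)$. Moreover $s\ge-\lambda-C\eps_0\ge-2\lambda$ and $s$ decreases, so $s_*$ does not increase. Thus $\dot Q\le C\lambda$ and $\dot W\le-\beta_1W/2$. For large $\beta_1$,
\[
\dot\phi\le\hat k_{b_*}(t_n,\bar x)\phi-\hat g_{b_*}(t_n,\bar x)-W_0\lambda .
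\]
Integrate this inequality, with $k,g$ taken at $(t_n,\bar x,b_*)$. For $0\le d\le C\eps_0$ we obtain a measure $\pi'$ such that, with the other arguments unchanged,
\begin{equation}\label{eq:push}
e^{-kd}\phi(X-d\gamma_{b_*}(\bar x),\pi')+de^{-kd/2}g\le\phi(X,\pi)-cW_0\lambda d .
\end{equation}
The midpoint error $O(d^3)$ in the source has been absorbed in the last term.

If $x_i$ were a boundary node, then \eqref{eq:scheme}, \eqref{eq:touch} and \eqref{eq:push} with $d=\ell_h$ would give
\[
0\le-cW_0\lambda\ell_h+C'W_0h^2/\lambda .
\]
This is impossible for large $C_0$, since $h\le\lambda^2/C_0^2$. So $x_i$ is an interior node.

\medskip\noindent\textbf{Step 5: The free step.}
Use the controls $(a,b_*)$ at $x_i$, and couple each branch with $Y=y+\tau\tilde\mu+\sqrt\tau\tilde\sigma\xi$. Put $V'=V_\eps^{n+1}(Y)$. By \eqref{eq:touch}, \eqref{eq:push} and $h^2\le\tau\lambda^2$,
\[
(1+r\tau)(U_i^n-\tau f)\le\E\,\phi(t_{n+1},X^*,Y,\pi,V)+\E[\varkappa(V'-V)]+C'W_0\tau\lambda,
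\]
where $\varkappa=(1+lk_\pi)^{-1}$ is evaluated at $(t_{n+1},X^*,Y)$.

The increment of $x-y$ has size $O(\sqrt\tau(\lambda+\eta))$ and mean $O(\tau(\lambda+\eta))$. The increment of $y$ has size $O(\sqrt\tau)$ and mean $O(\tau)$. Taylor's formula, \eqref{eq:der} and the decay of $W$ in time bound the first expectation by
\[
U_i^n+\tau W_0\bigl(C'(\lambda+\eta^2/\lambda)-c\beta_2\lambda\bigr).
\]
Across the branches $\varkappa$ varies by at most $C'\sqrt\tau(\lambda+\eta)$, and $V'$ by at most $C'W_0\sqrt\tau$. The second expectation is therefore at most $(\E\varkappa)(\E V'-V)+C'W_0\tau(\lambda+\eta)$. Finally,
\[
\E\varkappa=1+O(\lambda),\qquad rU_i^n-f=\tilde rV-\tilde f+O(W_0\lambda+\eta).
\]
Choosing $\beta_2$ large absorbs all multiples of $W_0\tau\lambda$. Since $\lambda\ge\eps$, this proves (iv).
\end{proof}

\subsection{Dependence on the mesh and regularity of the solution}

\begin{proposition}\label{prop:reg}
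If $U,U'$ are computed with the same $\tau$ on meshes of sizes $h'\le h$, then
\begin{equation}\label{eq:mesh}
|U_i^n-U_{i'}'^{\,n}|\le C\bigl(|x_i-x'_{i'}|+\sqrt\tau+h/\sqrt\tau\bigr).
\end{equation}
Moreover,
\begin{equation}\label{eq:reg}
|u(t,x)-u(t',y)|\le C\bigl(|x-y|+|\sqrt{T-t}-\sqrt{T-t'}|\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Consider any two grids, with steps $\tau$ and $\tau'=\theta\tau$, where $|\theta-1|$ is small. Fix $j\le\min(N_T,N_T')$ and put
\[
S=j\tau,\qquad\eps=C_0(\eps_0+\eps_0')+\sqrt S\,|\theta-1| .
\]
Build $V_\eps$ from $U$ with $K\ge\operatorname{Lip}\Psi$, and set $w(T-j'\tau',\cdot)=V_\eps^{N_T-j'}$ for $j'\le j$. By (i), $w>-M-1$ on $\cO^\eps$. By (ii), $w(T,\cdot)\le\Psi$ on $\overline\cO$.

A step of size $\tau'$ with coefficients $(\sigma,\mu,r,f)$ is a step of size $\tau$ with coefficients $(\sqrt\theta\sigma,\theta\mu,\theta r,\theta f)$. Corresponding times differ by at most $S|\theta-1|$. So (iii) and (iv) allow us to apply Lemma~\ref{lem:comp} on the second grid with
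\[
\eta_1=C|\theta-1|^2/\eps,\qquad\eta_2=CS|\theta-1|,\qquad\Upsilon=C/\eps .
\]
Together with (i), this gives $U_i^{N_T-j}-U_{i'}'^{\,N_T'-j}\le C(|x_i-x'_{i'}|+\eps)$. The case $\theta=1$ and symmetry prove \eqref{eq:mesh}. Refining both grids with $\theta$ fixed and rational gives
\[
u(T-S,x)-u(T-\theta S,y)\le C\bigl(|x-y|+\sqrt S\,|\theta-1|\bigr).
\]
Continuity and subdivision of the time interval yield \eqref{eq:reg}.
\end{proof}

\section{Change of the time step}\label{sec:transfer}

\begin{proposition}[Transfer of subsolutions]\label{prop:transfer}
Let $0<\alpha<4/9$, or let $0<\alpha<1/2$ and assume \textup{(S)}. Let $\tau$ be small and
\[
\eps=\tau^\alpha,\qquad0<\tau_1,\tau_2\le\tau,\qquad1\le\Lambda\le1/\eps .
\]
Let $\cI\subset[0,T]$ be an interval and $\cI'$ its $\eps/\Lambda$-neighbourhood. Let $v$ be bounded and Lipschitz, with constant $C_1$, as a function of $z=(\Lambda t,x)\in\R^{N+1}$. Suppose that for $t\in\cI'$, all controls, and $|\bc-\bc(t,x,a)|\le1$,
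\[
\cR_{\tau_1}^{\bc}v(t,x)\ge-C_1|\bc-\bc(t,x,a)|^2/\eps\ \text{ in }\cO^\eps,\qquad
\cL_t^bv\le0\ \text{ a.e.\ in }\Sigma^\eps .
\]
Then there is $w$ with $|w-v|\le C\eps$, $|Dw|\le C$ and $|D^2w|\le\Upsilon(\tau)$ such that, for all controls,
\[
\cR^a_{\tau_2}w\ge-C\eps\Lambda^2\ \text{ on }\cI\times\overline\cO,\qquad
\cL_t^bw\le C\eps\ \text{ on }\cI\times\Sigma^{\eps/8}.
\]
Here $C$ and $\Upsilon(\tau)$ depend on $C_1$, but not on $v,\tau_1,\tau_2,\Lambda,\cI$, and $C$ does not depend on $\tau$.
\end{proposition}

The rest of this section proves the proposition.

\subsection{Mollification and the symbol of one step}

Fix $\alpha'>\alpha$, with $\alpha'<4/9$ in the first case and $\alpha'<1/2$ in the second. Put
\[
\delta=\tau^{\alpha'},\quad\omega=\delta/\eps,\quad\kappa=\tau/\delta^2,\quad\kappa_l=\tau_l/\delta^2,\quad\vartheta=\delta\Lambda,\quad J=1+\lceil\log_2(1/\delta)\rceil .
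\]
Both $\omega$ and $\kappa$ are positive powers of $\tau$, and $\delta\le\vartheta\le\omega$. Fix an integer $p\ge5$ with $\omega^p\le\delta^4$. Let $\chi=\chi_0^p$ have integral one, where $\chi_0\ge0$ is smooth and supported in $\{|z|<1/8\}$. Let $\bar v=v*\chi_\eps$ be the mollification in $z$ at scale $\eps$.

Let $\cA$ be the algebra of real polynomials in $X\in\R^{N+1}$, modulo monomials of degree greater than $p$. Let $\cA_0$ be the ideal of those without constant term. We declare the monomials orthonormal. The derivatives of $\bar v$ at $z$ define $\bZ\in\cA^*$ by
\[
\bZ(X^\beta)=\delta^{|\beta|-1}D_z^\beta\bar v(z),\qquad|\beta|\le p .
\]
For every $|\beta|\ge1$ the right side is $O(\omega^{|\beta|-1})$. In particular, the restriction $Z$ of $\bZ$ to $\cA_0$ is bounded. The algebra acts on functionals by $(P\bZ)(Q)=\bZ(PQ)$, and likewise on $Z$. If $P\in\cA_0$, then $P\bZ$ depends only on $Z$, and $|PP'\bZ|\le C|P||P'Z|$ for $P'\in\cA$.

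Identify a vector $y\in\R^{N+1}$ with the polynomial $y\cdot X$. For a fixed $\bc$, let $s_j=(0,\sigma_j)$, $1\le j\le m$, where $\sigma_j$ is the $j$th column of $\sigma$. Put
\[
s_0=\delta(\Lambda,\mu)=O(\vartheta),\qquad s_\xi=\sum_{j\ge1}\xi_js_j,\qquad\zeta_l=\kappa_ls_0+\sqrt{\kappa_l}\,s_\xi .
\]
A step of size $\tau_l$ moves $z$ to $z+\delta\zeta_l$. Write $\nabla_\xi\phi=\kappa_2^{-1/2}(\phi(z+\delta\zeta_2)-\phi(z))$. Taylor's formula gives, uniformly in $\tau_1,\tau_2$,
\begin{equation}\label{eq:symbol}
\begin{aligned}
\delta^2\cD_{\tau_l}\bZ&=\sM_l\bZ+O(\omega^p),&\sM_l&=\kappa_l^{-1}\E(e^{\zeta_l}-1),\\
\nabla_\xi\bZ&=\tilde s_\xi\bZ+O(\omega^p),&\tilde s_\xi&=\kappa_2^{-1/2}(e^{\zeta_2}-1).
\end{aligned}
\end{equation}
Indeed, the omitted terms contain derivatives of $\bar v$ of order greater than $p$, and $|\E\zeta_l|+|\zeta_l|^2\le C\kappa_l$. Since $\E e^{\zeta_l}=e^{\kappa_ls_0}\E\cosh(\sqrt{\kappa_l}s_\xi)$,
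\begin{equation}\label{eq:M}
\sM_l=s_0+\tfrac12\sum_{j\ge1}s_j^2+\kappa_l\,\E\bigl[P_ls_\xi^4+P_l's_0s_\xi^2+P_l''s_0^2\bigr],
\end{equation}
where $P_l,P_l',P_l''$ are polynomials in $s_0,s_\xi$ with bounded coefficients.

The element $\tilde s_\xi$ equals $s_\xi'=s_\xi+\sqrt{\kappa_2}s_0$ times a bounded element with bounded inverse. Also $s_j=\E[\xi_js'_\xi]$. Hence, for every functional $Y$,
\begin{equation}\label{eq:ideal}
\max_{j\ge1}|s_jY|\le C\max_\xi|\tilde s_\xi Y| .
\end{equation}
Finally, for a $C^2$ function $\cN$ of a vector-valued function $\phi$,
\begin{equation}\label{eq:Jensen}
\delta^2\cD_{\tau_2}\cN(\phi)=\cN'(\phi)\,\delta^2\cD_{\tau_2}\phi+\tfrac12\E\,\cN''(\phi_\xi)[\nabla_\xi\phi,\nabla_\xi\phi],
\end{equation}
where $\phi_\xi=\phi+\theta_\xi\sqrt{\kappa_2}\nabla_\xi\phi$ for some $\theta_\xi\in[0,1]$.

\begin{lemma}[Residuals control their derivatives]\label{lem:harnack}
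Let $t\in\cI$. If $x\in\cO^{\eps/2}$ and $|\bc-\bc(t,x,a)|\le\eta\le1/2$, then
\[
F:=\delta\cR^{\bc}_{\tau_1}\bar v+C(\delta\eps+\eta^2)\ge\delta\eps+\eta^2,\qquad|\sM_1Z|\le CF .
\]
If $x\in\Sigma^{\eps/2}$, then $F^b:=C\eps-\cL_t^b\bar v\ge\eps$ and $\delta|\hat\gamma_b\cdot DZ|\le CF^b$.
\end{lemma}

\begin{proof}
For $|z'-z|\le\eps/4$ and large $C$, the hypothesis on $v$ gives
\[
\Xi(z'):=\delta\bigl(\cD_{\tau_1}^{\bc}v(z')-r\bar v(z)+f\bigr)+C(\delta\eps+\eta^2)\ge\delta\eps+\eta^2,
\]
and $F=\Xi*\chi_\eps(z)$. Test $\Xi$ against a smooth bump of radius $\eps/4$. Since $\cD_{\tau_1}$ of a mollification of $v$ at scale $\eps$ is $O(1/\eps)$, the mean of $\Xi$ over $\{|z'-z|<\eps/8\}$ is bounded. For $1\le|\beta|\le p$, Young's inequality gives
\[
\omega^{|\beta|}|D^\beta\chi|\le C\omega^{|\beta|}\chi_0^{p-|\beta|}\le C(\chi+\omega^p)\quad\text{on }\{|z|<1/8\}.
\]
Therefore $|\delta^2\cD_{\tau_1}\bZ(X^\beta)|=\delta^{|\beta|}|D^\beta(\Xi*\chi_\eps)(z)|\le C(F+\omega^p)\le CF$. Now use \eqref{eq:symbol}. For the boundary statement, repeat the argument with $\Xi(z')=C\eps+\hat g_b-\hat k_b\bar v(z)-\hat\gamma_b\cdot Dv(z')$, with the data frozen at $z$.
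\end{proof}

Put $\fv=\vartheta^2+\sum_{j\ge1}|s_jZ|^2$. Subtracting the two expansions \eqref{eq:M}, we obtain
\begin{equation}\label{eq:res}
\delta\cR_{\tau_2}\bar v=F+\bT(1)+O(\delta\eps+\eta^2+\kappa\fv),\qquad
\delta^2\cD_{\tau_2}Z=\bT|_{\cA_0}+O(F+\kappa\fv).
\end{equation}
Here $\bT=\E[(\kappa_2P_2-\kappa_1P_1)s_\xi^4]\bZ$, so $|\bT|\le C\kappa\max_\xi|s_\xi^4\bZ|$. It remains to compensate $\bT$.

\subsection{A convex corrector for general diffusions}

\begin{lemma}\label{lem:alg}
Fix $R_0>0$. For each $d\in(0,1]$ there is a smooth function $\cN_d$ on $\{Z\in\cA_0^*:|Z|\le R_0\}$ such that $|\cN_d|+|\cN_d'|\le C$ and $\cN_d''[\dot Z,\dot Z]\ge2|\dot Z|^2$, with the following property. If $s\in\cA_0$, $|s|\le R_0$, and
\[
|\dot Z-sZ|\le d^2,\qquad\cN_d''(Z)[\dot Z,\dot Z]\le d^2,
\]
then $|Z(s^4P')|\le Cd^{7/4}|P'|$ for all $P'\in\cA$. The constant $C$ does not depend on $d$.
\end{lemma}

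\begin{proof}
\textbf{Step 1: A matrix inequality.}
For a real symmetric matrix $\sH$ with eigenvalues $\lambda_j$, put
\[
\Phi_d(\sH)=\sum_j\int_0^{\lambda_j}\arctan(y/d)\,dy,\qquad\sB=(I+\mathrm i\sH/d)^{-1}.
\]
The gradient $\arctan(\sH/d)$ of $\Phi_d$ is bounded. In an eigenbasis, the Daleckii--Krein formula~\cite[Section~V.3]{Bha} gives
\[
\fg:=\Phi_d''(\sH)[\dot\sH,\dot\sH]=\sum_{j,j'}\frac{\arctan(\lambda_j/d)-\arctan(\lambda_{j'}/d)}{\lambda_j-\lambda_{j'}}\dot\sH_{jj'}^2\ge\frac1d\sum_{j,j'}b_jb_{j'}\dot\sH_{jj'}^2,
\]
where $b_j=(1+\lambda_j^2/d^2)^{-1/2}$. The inequality is $|\theta|\ge|\sin\theta|$, applied to the difference of the arctangents. Thus $|\sB|^{1/2}\dot\sH|\sB|^{1/2}$ has norm at most $\sqrt{d\fg}$. As $\|\sB\|\le1$,
\begin{equation}\label{eq:matrix}
\|\sB\dot\sH\sB\|\le\sqrt{d\fg},\qquad\|\sB\dot\sH\sB\dot\sH\sB\|\le d\fg .
\end{equation}

\medskip\noindent\textbf{Step 2: Construction.}
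Define $\sH=\sH(Z)$ on $\cA_0$ by $\sH P\cdot Q=Z(PQ)$. Extend all forms complex-multilinearly, and let dots denote derivatives along $Z+\theta\dot Z$. Put $\|P\|_*=|\sB^{-1}P|\asymp|P|+|\sH P|/d$. Then
\begin{equation}\label{eq:rules}
|Z(PQ)|\le d\|P\|_*|Q|,\qquad|\dot Z(PQ)|\le\sqrt{d\fg}\,\|P\|_*\|Q\|_*,\qquad\|PP'\|_*\le C\|P\|_*|P'|
\end{equation}
for $P'\in\cA$. The last inequality follows from $\sH(PP')\cdot Q=\sH P\cdot(P'Q)$. Since $\dot\sB=-(\mathrm i/d)\sB\dot\sH\sB$, \eqref{eq:matrix} also gives
\[
\|\dot\sB\|\le\min\bigl\{C|\dot Z|/d,\sqrt{\fg/d}\bigr\},\qquad\|\ddot\sB\|\le2\fg/d .
\]

Consider the symmetric trilinear form $\Omega(Q_1,Q_2,Q_3)=Z\bigl((\sB Q_1)(\sB Q_2)(\sB Q_3)\bigr)$. In $\dot\Omega$ and $\ddot\Omega$, each term containing $Z$ retains an undifferentiated factor $\sB$, and each term containing $\dot Z$ retains two. Hence \eqref{eq:rules} yields
\[
|\dot\Omega|\le C|\dot Z|,\qquad|\ddot\Omega|\le C\fg .
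\]
Let $\sH_2$ be the real symmetric matrix of the quadratic form $(Q,Y)\mapsto2\operatorname{Re}\Omega(Q,Y)$ on $\cA_0^{\mathbb C}\oplus(\cA_0^{\mathbb C}\otimes\cA_0^{\mathbb C})$, regarded as a real space. Set
\[
\cN_d(Z)=|Z|^2+C_2\Phi_d(\sH)+\Phi_{d^{3/2}}(\sH_2),\qquad\fg_2=\Phi_{d^{3/2}}''(\sH_2)[\dot\sH_2,\dot\sH_2].
\]
Then $\cN_d$ and $\cN_d'$ are bounded. For large $C_2$ we have $\cN_d''[\dot Z,\dot Z]\ge2|\dot Z|^2+\fg+\fg_2$.

\medskip\noindent\textbf{Step 3: The fourth power.}
The hypotheses give $|\dot Z|\le d$ and $\fg,\fg_2\le d^2$. Thus $|\sH s|=|sZ|\le2d$. Let $|P'|\le1$ and $P=sP'$. By \eqref{eq:rules}, $\hat s=\sB^{-1}s$ and $\hat P=\sB^{-1}P$ are bounded. For unit vectors $Q_1,Q_2$,
\[
|\Omega(\hat P,Q_1,Q_2)|\le\bigl|\dot Z\bigl((P'\sB Q_1)(\sB Q_2)\bigr)\bigr|+Cd^2\le Cd^{3/2},
\]
and the same holds for $\hat s$. So $\sH_2$ maps $(\hat P,0)$ and $(0,\hat s\otimes\hat s)$ to vectors of size $O(d^{3/2})$. The first inequality in \eqref{eq:matrix}, applied to $\sH_2$ with parameter $d^{3/2}$, gives
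\[
|\operatorname{Re}\dot\Omega(\hat P,\hat s,\hat s)|\le C\sqrt{d^{3/2}\fg_2}\le Cd^{7/4}.
\]
On the other hand,
\[
\dot\Omega(\hat P,\hat s,\hat s)=\dot Z(Ps^2)+\dot Z(s\,\dot\sB\hat P)+2\dot Z(P\,\dot\sB\hat s)+O(d^2).
\]
The second and third terms are matrix elements of $d^{-1}\sB\dot\sH\sB\dot\sH\sB$ between bounded vectors, hence $O(d^2)$. The first term is real and equals $Z(s^4P')+O(d^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer} for $\alpha<4/9$]
With $c_1>0$ small, set
\[
\cN=\frac1J\sum_{j=0}^{J-1}\cN_{2^{-j}},\qquad w=\bar v+c_1\delta\,\cN(Z).
\]
The bounds on $w-v$, $Dw$ and $D^2w$ are immediate. By Lemma~\ref{lem:harnack}, $\cL^bw\le C\eps-(1-Cc_1)F^b\le C\eps$.

Fix $(t,x,a)$ and take $\eta=0$. Apply \eqref{eq:Jensen} to $\phi=Z$, and put $\fg_\xi=\cN''(Z_\xi)[\nabla_\xi Z,\nabla_\xi Z]$. By \eqref{eq:symbol} and \eqref{eq:ideal}, $\fv\le C(\vartheta^2+\E\fg_\xi)$. Let $P=1+\theta_\xi\sqrt{\kappa_2}\tilde s_\xi$ and $s=\tilde s_\xi P^{-1}$. Then
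\[
Z_\xi=PZ+O(\omega^p),\qquad|\nabla_\xi Z-sZ_\xi|\le\delta^2 .
\]
Apply Lemma~\ref{lem:alg} at $Z_\xi$, with the smallest dyadic $d$ such that $d^2\ge J\fg_\xi+\delta^2$. Since $s$ and $s_\xi'$ differ by a boundedly invertible factor,
\[
|(s_\xi')^4\bZ|\le C(J\fg_\xi+\delta^2)^{7/8}.
\]
If $d>1$, this bound holds simply because $Z$ is bounded. Also $|((s_\xi')^4-s_\xi^4)\bZ|\le C\fv$, as each monomial of the difference contains $s_0s_\xi$ or $s_0^2$. Inserting these estimates in \eqref{eq:res} and \eqref{eq:Jensen} gives, for small $\tau$,
\[
\delta\cR^a_{\tau_2}w\ge(1-Cc_1)F+\E\Bigl[\frac{c_1}4\fg_\xi-C\kappa(J\fg_\xi+\delta^2)^{7/8}\Bigr]-C(\delta\eps+\vartheta^2).
\]
By Young's inequality the bracket is at least $-C(\delta^2+\kappa^8J^7)$. Since $\kappa^8/\delta^2=\tau^{8-18\alpha'}$ and $\alpha'<4/9$, this is at least $-C\delta^2$. Division by $\delta$ completes the proof.
\end{proof}

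\subsection{A multiscale corrector under condition (S)}

Under (S) we also average over offsets much longer than $\eps$. This is possible because the offsets are almost tangent to the boundary. The single diffusion direction that they miss is eliminated by means of the equation.

\begin{proof}[Proof of Proposition~\ref{prop:transfer} under \textup{(S)}]
\textbf{Step 1: Offsets and weights.}
For $e\in\R^N$ put
\[
\eta_e=\delta|e|,\qquad x^e=x+\delta\Gamma(x)e-C_3\eta_e^2D\rho(x).
\]
We have $|\Gamma^\top D\rho|\le C|\rho|$. So for $C_3$ large and then $c_3$ small, Taylor's formula for $\rho$ gives
\begin{equation}\label{eq:stay}
x\in\overline\cO,\ \eta_e\le c_3\ \Longrightarrow\ x^e\in\overline\cO;\qquad
x\in\Sigma^{\eps/8},\ \eta_e^2\le c_3\eps\ \Longrightarrow\ x^e\in\Sigma^{\eps/2}.
\end{equation}
Write $\bar v_e,\bZ_e,Z_e$ for the compositions with $(t,x)\mapsto(t,x^e)$.

Let $R_*=\delta^{-2/3}$, and let $G_R$ be the centred Gaussian density on $\R^N$ with covariance $R^2I$. Convolutions are now taken in $e$. Let $\langle\cdot\rangle$ denote integration against the probability density $\varpi(e)$ proportional to $(1+|e|)^{-N-2}\exp(-|e|/R_*)$. Then
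\begin{equation}\label{eq:weight}
\langle|e|\rangle\le C,\qquad\langle|e|^2\rangle\le CJ,\qquad
\int_1^{R_*}\langle G_{2R}*\phi\rangle\frac{dR}{R^3}\le C\langle\phi\rangle\quad(\phi\ge0).
\end{equation}
For the last inequality, $G_{2R}\exp(|e|/R_*)\le CG_{3R}$ gives $\int_1^{R_*}G_{2R}R^{-3}dR\le C\varpi$, and $\varpi*\varpi\le C\varpi$.

Fix an integer $\nu\ge p$ with $\delta^{-4^{-\nu}}\le\kappa^{-1/2}$, and put $q_*=2\nu+3$. Define
\[
Y_{R,q}(e)=R^q(D^qG_R*\bZ_\cdot)(e),\qquad1\le R\le R_*,\quad2\le q\le q_* .
\]
The kernel $R^qD^qG_R$ is bounded by $CG_{2R}$ and annihilates affine functions of $e$. Hence $|Y_{R,q}|\le C\min\{R(1+\eta_e),1/\delta\}$.

Let $\varphi(0)=\varphi'(0)=0$ and $\varphi''(y)=J^{-1}(|y|+\delta^4)^{-1}$. Then $|\varphi'|\le C$ for $|y|\le C/\delta$. For a tensor $Y$, let $\varphi(Y)$ be the sum over its components. With $c_1>0$ small, set
\[
w=\Bigl\langle\bar v_e+c_1\delta|Z_e|^2+c_1\delta\int_1^{R_*}\sum_{q=2}^{q_*}\varphi(Y_{R,q})\frac{dR}{R^3}\Bigr\rangle .
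\]
The bounds on $w-v$, $Dw$ and $D^2w$ follow from \eqref{eq:weight} and $|D\bZ|\le C/\delta$.

The quantities $\cD_{\tau_2}\bZ_e$, $\nabla_\xi\bZ_e$ and the derivatives of $\bZ_e$ used below are bounded by polynomials in $|e|$ and $1/\delta$, uniformly in $\tau_2$. Against $\varpi$ or $G_{2R}$, the region $\eta_e>c_3/2$ therefore contributes $O(\exp(-c\delta^{-1/3}))$. These contributions are smaller than $\delta^4$ and are absorbed in the remainders. We may thus assume $\eta_e\le c_3$ in the pointwise estimates.

\medskip\noindent\textbf{Step 2: Residuals at an offset.}
Let $x\in\Sigma^{\eps/8}$ and put $F_e^b=C(\eps+\eta_e^2/\eps)-\cL^b\bar v_e$. For large $C$,
\[
F_e^b\ge\eps+\eta_e^2/\eps,\qquad\delta\hat\gamma_b\cdot D_x\bZ_e=\mathbf C^b+O(F_e^b),
\]
where $\mathbf C^b$ vanishes on $\cA_0$ and $\mathbf C^b(1)=\hat g_b-\hat k_b\bar v$ does not depend on $e$. For $\eta_e^2\le c_3\eps$ this follows from \eqref{eq:stay}, Lemma~\ref{lem:harnack} and $D_xx^e=I+O(\eta_e)$. For larger $\eta_e$ it follows from the Lipschitz bounds. By \eqref{eq:weight},
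\[
\cL^bw\le C(\eps+\delta^2J/\eps)-(1-Cc_1)\langle F_e^b\rangle\le C\eps .
\]

Now fix $(t,x,a)\in\cI\times\overline\cO\times A$. The symbols $s_0,s_j,s_\xi,\sM_l$ refer to this point. Put
\[
\fv_e=\vartheta^2+\eta_e^2+\sum_{j\ge1}|s_jZ_e|^2 .
\]
Up to an error $O(\eta_e\tau_2)$, a step of $x$ moves $x^e$ by a step with coefficients $\bc_e=(D_xx^e\sigma,D_xx^e\mu,r,f)$. These differ from $\bc(t,x^e,a)$ by at most $\eta=C\eta_e$. Let $F_e$ be the corresponding quantity of Lemma~\ref{lem:harnack} at $x^e$.

Changing $s_\xi$ by $O(\eta_e)$ changes $s_\xi^4\bZ_e$ by $O(\eta_e|s_\xi Z_e|+\eta_e^2)=O(\fv_e)$. With $\mathfrak t_e=\fv_e+\max_\xi|s_\xi^4\bZ_e|$, formula \eqref{eq:res} therefore gives
\begin{equation}\label{eq:rese}
\delta\cR^a_{\tau_2}\bar v_e=F_e+O(\delta\eps+\eta_e^2+\kappa\mathfrak t_e),\qquad
\delta^2\cD_{\tau_2}\bZ_e=\mathbf C+O(F_e+\kappa\mathfrak t_e).
\end{equation}
Here $\mathbf C$ vanishes on $\cA_0$, and $\mathbf C(1)=\delta(r\bar v-f)$ does not depend on $e$.

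\medskip\noindent\textbf{Step 3: Elimination of one direction.}
Complete the vector $o$ of (S) to an orthonormal basis $o_1=o,o_2,\dots,o_m$, and put $\bar s_j=(0,\sigma o_j)$. By (S), $\sigma o_j=\varsigma\Gamma e_j$ with $|e_j|\le1$ for $j\ge2$. Divide $s_\xi^4$, as a polynomial in $\bar s_1$, by $\sum\bar s_j^2=\sum_{j\ge1}s_j^2$. The remainder has degree at most one in $\bar s_1$, so
\[
s_\xi^4=Q(s_1,\dots,s_m)\sum_{j\ge1}s_j^2+\sum_{j\ge1}s_jQ_j(\bar s_2,\dots,\bar s_m).
\]
Here $Q$ is a quadratic form and the $Q_j$ are cubic forms, all with bounded coefficients.

In the first term express $\sum s_j^2$ through $\sM_1$ by \eqref{eq:M}. The symbol $\sM_1$ differs by $O(\eta_e)$ from the one for $\bc_e$. By Lemma~\ref{lem:harnack}, the first term applied to $\bZ_e$ is thus $O(F_e+\fv_e+\kappa\mathfrak t_e)$.

For the second term note that $D_e(x^e/\delta)=\Gamma+O(\eta_e)$ and $D_e^2(x^e/\delta)=O(\delta)$. By the chain rule,
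\[
s_jQ_j(\bar s_2,\dots,\bar s_m)\bZ_e=\varsigma^3Q_j(e_2\cdot D_e,\dots,e_m\cdot D_e)(s_j\bZ_e)+O\bigl((\delta+\eta_e)|s_jZ_e|+\omega^p\bigr).
\]
The remainder is $O(\fv_e)$. After absorbing $\kappa\mathfrak t_e$, we obtain
\begin{equation}\label{eq:elim}
\mathfrak t_e\le C(F_e+\fv_e)+C\varsigma^3\max_{j\ge1}|D_e^3(s_j\bZ_e)| .
\end{equation}
If $\varsigma=0$, the last term is absent and Steps 4 and 5 are not needed.

\medskip\noindent\textbf{Step 4: The gain at one scale.}
Let $\fg_R(e)\ge0$ be the last term of \eqref{eq:Jensen} for $\sum_q\varphi(Y_{R,q})$, and put
\[
\cG=\cG_R(e)=J\fg_R(e)+(G_{2R}*\fv)(e)\ge\delta^2(|e|^2+R^2).
\]
Write $Y_q=Y_{R,q}(e)$. The form of $\varphi''$ gives $|\nabla_\xi Y_q|^2\le C\cG(|Y_q|+|\nabla_\xi Y_q|+\delta^4)$, hence
\begin{equation}\label{eq:gain}
|\nabla_\xi Y_q|\le C\bigl(\sqrt{\cG|Y_q|}+\cG\bigr).
\end{equation}

During a step, $\Gamma(x)$ and $D\rho(x)$ change by $O(\delta\sqrt{\kappa_2})$. Taylor's formula as in \eqref{eq:symbol} gives
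\begin{equation}\label{eq:first}
\begin{aligned}
\nabla_\xi\bZ_e&=\tilde s_\xi\bZ_e+\delta\,\mathsf b_\xi[e,Z_e]+O(\eta_e^2+\omega^p),\\
\partial_i\bZ_e&=\Gamma_i\bZ_e+\delta\,\mathsf b_i[e,Z_e]+O(\omega^p).
\end{aligned}
\end{equation}
Here $\partial_i$ is the $i$th partial derivative in $e$, $\Gamma_i\in\cA_0$ is the $i$th column of $\Gamma(x)$, and the bilinear maps $\mathsf b$ are bounded and independent of $e$. By the second inequality in (S), $\varsigma\Gamma_i$ is a bounded linear combination of $s_1,\dots,s_m$. In particular $|D_eZ_e|^2\le C\varsigma^{-2}\fv_e$.

Convolve \eqref{eq:first} with $R^qD^qG_R$. Since $q\ge2$, we may subtract any constant from $Z$ in the bilinear terms. By the Cauchy--Schwarz and Gaussian Poincar\'e inequalities, these terms contribute at most
\[
C\delta(|e|+R)\,R\,(G_{2R}*|D_eZ|^2)^{1/2}\le CR\cG/\varsigma .
\]
The other remainders contribute at most $C\cG\le CR\cG/\varsigma$.

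Put $a_q=\max_{j\ge1}|s_jY_q|$. From \eqref{eq:ideal}, \eqref{eq:gain} and $Y_{q+1}=RD_eY_q$ we get
\[
a_q\le C\bigl(\sqrt{\cG|Y_q|}+R\cG/\varsigma\bigr),\qquad|Y_{q+1}|\le CR(a_q+R\cG)/\varsigma .
\]
In terms of $y_q=1+\varsigma^2|Y_q|/(R^2\cG)$, these inequalities give
\[
\varsigma a_q\le CR\cG\sqrt{y_q},\qquad y_{q+1}\le C\sqrt{y_q}.
\]
Since $y_2\le C\delta^{-2}$, induction gives $y_q\le C\delta^{-2^{3-q}}$. By the choice of $\nu$,
\begin{equation}\label{eq:chain}
\varsigma\max_{j\ge1}|s_jY_{R,q_*}(e)|\le C\kappa^{-1/2}R\,\cG_R(e).
\end{equation}

\medskip\noindent\textbf{Step 5: Summation over the scales.}
The function $\phi(e)=s_j\bZ_e$ is bounded, and $G_R*\phi$ solves the heat equation in the variable $R^2$. Taylor's formula in this variable, based at $R_*^2$, gives
\[
|D^3\phi|\le C\sum_{i<\nu}R_*^{2i}|D^{2i+3}G_{R_*}*\phi|+C\int_0^{R_*}R^{2\nu}|D^{q_*}G_R*\phi|\,\frac{dR}R .
\]
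The sum is $O(R_*^{-3})=O(\delta^2)$. The integral over $R<1$ is also $O(\delta^2)$, because $|D_e^{q_*}\bZ_e|\le C\omega^{q_*-1}$. For $R\ge1$ we have $R^{2\nu}D^{q_*}G_R*\phi=R^{-3}s_jY_{R,q_*}$. Hence \eqref{eq:chain} yields
\[
\varsigma^3|D_e^3(s_j\bZ_e)|\le C\kappa^{-1/2}\int_1^{R_*}\cG_R(e)\frac{dR}{R^3}.
\]

\medskip\noindent\textbf{Step 6: Conclusion.}
Let $\fg_*=\langle\int_1^{R_*}\fg_RR^{-3}dR\rangle$, with $\fg_R\ge0$ as defined in Step 4. By \eqref{eq:elim}, Step 5 and \eqref{eq:weight},
\[
\kappa\langle\mathfrak t_e\rangle\le C\kappa\langle F_e\rangle+C\sqrt\kappa\,\bigl(J\fg_*+\langle\fv_e\rangle\bigr).
\]
By \eqref{eq:first} and \eqref{eq:ideal}, the last term of \eqref{eq:Jensen} for $|Z_e|^2$ is at least $c\fv_e-C(\vartheta^2+\eta_e^2)$. The constant $\mathbf C$ in \eqref{eq:rese} affects neither $Z_e$ nor $Y_{R,q}$. So \eqref{eq:Jensen}, \eqref{eq:rese} and \eqref{eq:weight} give
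\[
\delta\cR^a_{\tau_2}w\ge(1-Cc_1)\langle F_e\rangle+c_1\bigl(c\langle\fv_e\rangle+\fg_*\bigr)-C\kappa\langle\mathfrak t_e\rangle-C(\delta\eps+\vartheta^2+\delta^2J).
\]
Fix $c_1$ small. Since $\sqrt\kappa J\to0$, the positive terms absorb $C\kappa\langle\mathfrak t_e\rangle$ for small $\tau$. Finally $\delta J\le\eps$, so $\cR^a_{\tau_2}w\ge-C\eps\Lambda^2$.
\end{proof}

\section{Rates of convergence to the viscosity solution}\label{sec:rates}

\begin{theorem}[Error bound for viscosity solutions]\label{thm:main}
Under Assumptions 1--4, let $u$ be the viscosity solution of \eqref{eq:HJB}, and let $U$ solve \eqref{eq:scheme} on the meshes of Section~\ref{sec:scheme}. Suppose that either
\begin{enumerate}[label=\textup{(\alph*)}]
\item $0<\alpha<1/2$ and \textup{(S)} holds, as it does when $N\le2$, or $\operatorname{rank}\sigma\le1$, or $\sigma\sigma^\top$ is uniformly elliptic; or
\item $0<\alpha<4/9$.
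\end{enumerate}
Then, whenever $\sqrt{\dt}+h/\sqrt{\dt}$ is sufficiently small,
\[
\max_{n,i}|U_i^n-u(t_n,x_i)|\le C_\alpha\Bigl(\dt^\alpha+\frac h{\sqrt{\dt}}\Bigr).
\]
In case \textup{(a)}, $\dt\asymp h$ gives every order below $1/2$ in $h$. In case \textup{(b)}, $\dt\asymp h^{18/17}$ gives every order below $8/17$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Two grids.}
Put $\eps=\tau^\alpha$. The range of $\alpha$ is open. So by Proposition~\ref{prop:reg} it suffices to prove an error bound $C\eps\log(1/\eps)$ for the step $\tau$ on one mesh, which may be as fine as we wish. Call this the coarse grid.

By Proposition~\ref{prop:XY} we can choose a second grid, with step $\tau/j$ for an integer $j$, whose error is at most $\eps$. Label the two grids $(\tau_1,h_1)$ and $(\tau_2,h_2)$, in either order. Take both meshes so fine that
\[
h_l\le\tau_l,\qquad\Upsilon(\tau)(h_l+h_l^2/\tau_l)\le\eps\qquad(l=1,2),
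\]
with $\Upsilon(\tau)$ from Proposition~\ref{prop:transfer}. For small $\tau$, both grids satisfy $C_0\eps_0\le\eps/8$.

Let $\mathcal E(S)$ be the largest error of the coarse grid on the levels with $T-t_n\le S$. We show that, for a large constant $L$,
\begin{equation}\label{eq:double}
\mathcal E(2S)\le\mathcal E(S)+C\eps,\qquad L^2\eps^2\le S<T .
\end{equation}
By \eqref{eq:layer} and \eqref{eq:reg}, $\mathcal E(L^2\eps^2)\le C\eps$. So $O(\log(1/\eps))$ applications of \eqref{eq:double} finish the proof.

\medskip\noindent\textbf{Step 2: Sup-convolution in time.}
Put $\Lambda=L/\sqrt S$, with $L\ge\sqrt T$, so that $1\le\Lambda\le1/\eps$. Let $\cI=[(T-2S)^+,T-S/2]$. For large $L$ we have $S/4\le T-t\le3S$ on $\cI'$. Let $V_\eps^n$ be the extension of the solution on grid 1, with $K$ at least the constant in \eqref{eq:reg}. With $t_n$ denoting the levels of grid 1, define
\[
v(t,y)=\max_nV^n_{\eps+\Lambda|t-t_n|}(y).
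\]
This function is bounded and $C$-Lipschitz in $(\Lambda t,y)$.

Let $(t,y)\in\cI'\times\cO^\eps$. Use a nearest node in Proposition~\ref{prop:ext}(i), together with $\Lambda\tau\le\eps$ and \eqref{eq:layer}. This gives $v>-M-1$ and $v\ge\Psi(y)-C\sqrt S$. If $n$ attains the maximum, then (ii) and \eqref{eq:layer} give
\[
v\le\Psi(y)+C(\sqrt{T-t_n}+\eps)-\Lambda|t-t_n| .
\]
Hence $L|t-t_n|/\sqrt S\le C(\sqrt S+\sqrt{|t-t_n|})$, with $C$ independent of $L$. For large $L$ we conclude that
\begin{equation}\label{eq:near}
|t-t_n|\le S/8 .
\end{equation}
In particular $t_n<T$. Moreover $v(t+\tau_1,\cdot)\ge V^{n+1}_{\eps+\Lambda|t-t_n|}$. Almost everywhere, $Dv$ is the gradient of a maximizing function. Thus (iii) and (iv) show that $v$ satisfies the hypotheses of Proposition~\ref{prop:transfer}. Let $w$ be the resulting function.

\medskip\noindent\textbf{Step 3: Comparison on grid 2.}
Choose a coarse level $t_*$ with $S/2\le T-t_*\le3S/4$. By \eqref{eq:near}, a maximizing level for $v(t_*,y)$ satisfies $3S/8\le T-t_n\le S$. For large $L$, \eqref{eq:reg} then gives
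\[
u(t_n,x_i)-K|x_i-y|-\Lambda|t_*-t_n|\le u(t_*,y)\qquad(y\in\overline\cO).
\]
On $[T-S,T]$ the errors of the two grids add up to at most $\mathcal E(S)+\eps$. By (ii), $w(t_*,\cdot)$ therefore exceeds the solution on grid 2 by at most $\mathcal E(S)+C\eps$.

Apply Lemma~\ref{lem:comp} on grid 2 with $\eta_1=C\eps\Lambda^2$ and $\eta_2=C\eps$. Since $S\Lambda^2=L^2$, the bound $\mathcal E(S)+C\eps$ persists on $\cI\cap[0,t_*]$. By (i), $w$ is at least the solution on grid 1 minus $C\eps$.

At common levels in this interval and at nodes within distance $\eps$, the solution on grid 1 thus exceeds the solution on grid 2 by at most $\mathcal E(S)+C\eps$. The two orderings of the grids give the two inequalities contained in \eqref{eq:double}.
\end{proof}

For smooth solutions, Lemma~\ref{lem:defect} alone improves the estimate of~\cite[Theorem~5.2]{XY}, at the price of one more derivative. As in the linear theory~\cite{BGT,LST}, the reflection error is summed against the discrete local time.

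\begin{theorem}[Error bound for smooth solutions]\label{thm:smooth}
Under Assumptions 1--4, let $u$ satisfy \eqref{eq:HJB} pointwise and be of class $C_b^4$ on a neighbourhood of $[0,T]\times\overline\cO$. Then, whenever $\sqrt{\dt}+h/\sqrt{\dt}$ is sufficiently small,
\[
\max_{n,i}|U_i^n-u(t_n,x_i)|\le C(\dt+h^2/\dt).
\]
\end{theorem}

\begin{proof}
Let $\mathcal H_a\le0$ and $q_b\le0$ be the fixed-control interior and boundary residuals of $u$ in \eqref{eq:HJB}. Their maxima over the controls are zero. On an exiting branch, Taylor expansion of $\phi=u(t_{n+1},\cdot)$ at $\bar x$ gives, as in~\cite[Remark~3.2]{XY},
\[
e^{-k\td}\phi(\widetilde X)+\td e^{-k\td/2}g-\phi(X^*)=-\td(1-\tfrac12k\td)q_b(t_n,\bar x)+O(\tau\td).
\]
The odd moments of $\xi$ vanish, so
\[
\cS_{n,i}^{a,b}[u^{n+1}]-u_i^n=-\frac{\tau\mathcal H_a+\E[\td(1-\frac12k\td)q_b(t_n,\bar x)]}{1+r\tau}+O(\tau^2+h^2+\tau\E\td).
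\]
The first term on the right is nonnegative for all controls.

Choose $a$ with $\mathcal H_a=0$, and $b$ with $q_b=0$ at a boundary point nearest to $x_i$. That point maximizes the $C^{1,1}$ function $q_b(t_n,\cdot)$, and every $\bar x$ lies within $C\sqrt\tau$ of it. Hence $|q_b(t_n,\bar x)|\le C\tau$, and for these controls the first term is at most $C\tau\E\td$.

At boundary nodes, $\cS^{\partial,b}_{n,i}[u^n]-u_i^n=-\ell_hq_b+O(h^2)$. Since $h\le\tau+h^2/\tau$, both parts of Lemma~\ref{lem:defect} apply with $\eta_1=0$ and $\eta_2=C(\tau+h^2/\tau)$.
\end{proof}

\section{Examples}\label{sec:ex}

Let $\cO$ be the disk of radius $4$ in $\R^2$, let $T=1/16$ and $\gamma=n$, and let $\mu,r,f,k,g$ vanish. Take $\sigma=\zeta(x)(1,1)^\top$, where $\zeta\in C_c^\infty(\cO)$ equals one for $|x|\le2$. Assumptions 1--4 and (S) hold. On $\{|x|\le2\}$ use the lattice $h\mathbb Z^2$, with each square cut along the direction $(1,-1)$.

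\subsection{Example 1: the time error}

Let $\Psi=|x_1+x_2|$. By convexity, $U^{N_T-1}(0)\ge2\sqrt\tau$. The Feynman--Kac formula gives $u(T-\tau,0)=2\sqrt{2\tau/\pi}+o(\sqrt\tau)$. The maximum error is therefore at least $c\sqrt\tau$, however small $h$ is. Theorem~\ref{thm:main} thus fails for $\alpha>1/2$.

\subsection{Example 2: the interpolation error}

Let $\Psi=|x_1-x_2|$. Since $\Psi$ is constant along $\sigma$ and the dynamics vanish near $\partial\cO$, the viscosity solution is $u=\Psi$. Choose $\sqrt\tau/h\in\mathbb N+\frac12$, so that the branches from nodes in the unit disk end at centres of squares. There the scheme is the expectation for a random walk with increments
\[
\pm\sqrt\tau\,(1,1)\pm\tfrac h2(1,-1),
\]
with independent signs.

By Doob's inequality, the walk from the origin leaves the unit disk by time $T$ with probability at most $N_T(2\tau+h^2/2)\le1/4$. The terminal value $Y$ of $x_1-x_2$ along the unstopped walk is a sum of $N_T$ independent variables $\pm h$. Its second and fourth moments give $\E|Y|\ge h\sqrt{N_T/3}$. Since $U\ge0$, discarding the exiting paths and using the Cauchy--Schwarz inequality gives
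\[
U^0(0)-u(0,0)\ge\Bigl(\frac1{\sqrt3}-\frac12\Bigr)h\sqrt{N_T}=c\,\frac h{\sqrt\tau}.
\]
On these grids, one of the two examples has error at least $c\max\{\sqrt\tau,h/\sqrt\tau\}\ge c\sqrt h$.

\section{Conclusion}\label{sec:concl}

Under Assumptions 1--4, the expectation scheme of~\cite{XY} has error $O(\dt^\alpha+h/\sqrt{\dt})$ with no smoothness assumption on the solution. Every $\alpha<1/2$ is admissible under (S). This covers all planar problems satisfying the assumptions, including the conical test of~\cite{XY}, and the examples show that the estimate is optimal up to an arbitrarily small loss in $\alpha$.

We do not prove the endpoint $\alpha=1/2$. For $N\ge3$ without (S) we obtain every $\alpha<4/9$, and the best exponent in that case remains undetermined between $4/9$ and $1/2$.

\end{document}
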